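# Optimal Gain at Constant Cost: Temporal Difference Learning on Countable Recurrent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** ATD, due to Garcia and Serre, is a temporal difference algorithm with a constant cost per transition. It approximates the optimal gain matrix of TD(0) and converges on finite aperiodic chains. We introduce RATD, which keeps the constant cost and attains the asymptotic performance of the optimal gain on countable state spaces. For bounded discounted rewards it is asymptotically efficient on every irreducible recurrent chain, null recurrent chains included, both state by state and in weighted $\ell^2$ norms. On positive recurrent chains, statewise efficiency extends to unbounded rewards and to the average criterion under one second moment condition. No mixing or drift assumption is made. In contrast, even on a uniformly ergodic chain, ATD can fail to converge, and averaged TD(0) and least-squares TD can be arbitrarily slow.

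## 1 INTRODUCTION

Temporal difference algorithms evaluate a policy from a single trajectory. Their quality depends on the work they do per transition and on the number of transitions they need. Garcia and Serre [6] addressed both points with ATD, which imitates the optimal gain matrix $\Gamma^*$ of TD(0) by a diagonal matrix plus a matrix of rank one. Their main result [6, Proposition 3] is that ATD needs a constant number of updates per transition and converges with probability 1. It assumes a finite aperiodic chain, a discount factor below 1, and stepsizes built from the invariant distribution. It gives no rate.

The case of finitely many unknowns is now well understood. The covariance associated with $\Gamma^*$ is reached by estimating the gain [4] or by averaging the iterates [14, 10]. Rank-one corrections can keep this covariance bounded as the discount factor tends to 1 [15], and nearly minimax rates are known for finite chains [13]. The results of [1, 8] allow an infinite state space, but they keep a finite-dimensional parameter and impose stability conditions on the chain. The efficient estimators of [9] require mixing and convergence rates for auxiliary estimates.

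An infinite look-up table raises a different difficulty: at any time, part of the trajectory lies in states that have hardly been observed. The closest work on this point is that of Mou and Qian [11]. They compare the batch least-squares estimator with estimators that bootstrap only inside a subset of states, and obtain an oracle inequality free of the number of states. Their model is finite and undiscounted, with bounded rewards and episode lengths that have uniformly exponential tails. Inference from the transition counts of a countable chain is also the subject of the recent preprint [19].

We show here that one online algorithm of constant cost is efficient on countable chains, with no condition on how fast the chain returns. We first construct this algorithm, RATD, for regenerative averaged TD (section 3). We then prove that it converges and that its error is, to first order, the one produced by $\Gamma^*$ (section 4). To our knowledge this is the first such result for an infinite table. Recurrence cannot be dropped, and neither can our second moment condition for the average criterion. Finally, we show that ATD, averaged TD(0) and least-squares TD all lack this property (section 5).

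## 2 TEMPORAL DIFFERENCE LEARNING ON RECURRENT CHAINS

A fixed policy $\pi$ defines a Markov chain $(s_k)$ on a finite or countable set $S$, with transition matrix $P$ and rewards $r_k=r(s_k,s_{k+1})$. We assume that $P$ is irreducible and recurrent. It may be periodic. If it is positive recurrent, $\mu$ denotes its invariant distribution and $M=\mathrm{diag}(\mu)$. We work under either of two assumptions:

- **(A)** $P$ is positive recurrent, $0<\gamma\le1$, and $\sum_s\mu(s)E_s|r_0|<\infty$.
- **(B)** $0<\gamma<1$ and $r$ is bounded.

For $\gamma<1$ the value function is $V^\pi(s)=E_s\sum_k\gamma^kr_k$. The ATD algorithm estimates it by $V_n=\tilde W_n+\frac{\gamma}{1-\gamma}\rho_n$, where

$$\tilde W_{n+1}(s_n)=\tilde W_n(s_n)+\frac{d_n}{n\mu(s_n)},\qquad \rho_{n+1}=\rho_n+\frac{d_n}{n},\tag{1}$$

and $d_n=r_n+\gamma V_n(s_{n+1})-V_n(s_n)$. It approximates the ideal rule $V_{n+1}=V_n+\frac1n\Gamma^*(\cdot,s_n)d_n$, where $\Gamma^*=(I-\gamma P)^{-1}M^{-1}$.

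Let $o=s_0$, $E=E_o$ and $\tau=\min\{k\ge1:s_k=o\}$. Let $T_m$ be the time of the $m$-th return to $o$. These times cut the trajectory into i.i.d. *excursions*. Counting visits at times $0\le k<\tau$, we write:

- $q(s)$ for the probability that an excursion visits $s$;
- $p(s)$ for the probability that it visits $s$ exactly once;
- $\nu(s)$ for its mean number of visits to $s$.

Given that $s$ is visited, the number of visits is geometric with some mean $h(s)\in[1,\infty)$. Hence $\nu=qh$ and $p=q/h>0$. The measure $\nu$ is invariant, $\nu(o)=1$, and $\mu=\nu/E\tau$ in the positive recurrent case. Put

$$G(x,s)=E_x\sum_{k<\tau}\gamma^k1_{s_k=s},\qquad w_x(s)=\frac{G(x,s)}{\nu(s)}.$$

The strong Markov property, at the first visit to $s$ and to $x$ respectively, gives

$$G(x,s)\le h(s),\qquad 0\le w_x(s)\le 1/q(x).\tag{2}$$

For a reward function $f$, let $u^f(s)=E_s\sum_{k<\tau}\gamma^kf_k$, where $f_k=f(s_k,s_{k+1})$. Define

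$$t=u^1,\qquad g=u^r(o)/t(o),\qquad W=u^r-gt=u^{r-g}.$$

These are finite under (A) or (B). We have $W(o)=0$ and $W(s)=E_s[r_0-g+\gamma W(s_1)]$. For $\gamma=1$, $g$ is the average gain $\rho^\pi$ and $W$ is the bias function. For $\gamma<1$, splitting the return at $\tau$ gives $V^\pi=u^r+(1-(1-\gamma)t)V^\pi(o)$, so that

$$V^\pi=W+\frac g{1-\gamma}.\tag{3}$$

This is the classical regenerative representation [5, 3].

Below, $f$ is one of $r$, $1$ and $r-g$. The martingale differences associated with $f$ are

$$\varepsilon^f_k=f_k+\gamma1_{s_{k+1}\ne o}\,u^f(s_{k+1})-u^f(s_k),\qquad \sigma_f^2(s)=E_s(\varepsilon_0^f)^2.$$

For $f=r-g$ we simply write $\varepsilon_k$ and $\sigma^2$. Thus $\varepsilon_k$ is the temporal difference error at the true values.

## 3 THE RATD ALGORITHM

RATD bootstraps only on a finite set of states, the *core*, and accumulates rewards elsewhere. This is TD(λ) with a state-dependent $\lambda\in\{0,1\}$ [16]. Observing a chain only on a subset is also the principle of semi-regenerative simulation [2] and of the subgraph estimators of [11]. Our task is to find a condition on the core that controls the algorithm on any recurrent chain and can be checked from the trajectory.

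### 3.1 Temporal differences on a finite core

Let $F\ni o$ be finite. Let $0=k_0<\dots<k_{L-1}$ be the times before $\tau$ at which the chain is in $F$, and let $k_L=\tau$ and $y_l=s_{k_l}$. For $l<L$ and $v\in\mathbb R^F$, put

$$R_l=\sum_{k_l\le k<k_{l+1}}\gamma^{k-k_l}f_k,\qquad \beta_l=\gamma^{k_{l+1}-k_l}1_{l+1<L},\qquad \delta_l(v)=v(y_l)-\beta_lv(y_{l+1}).$$

With $e_y$ the coordinate vectors, define

$$\hat b=\sum_{l<L}R_le_{y_l},\qquad \hat Av=\sum_{l<L}\delta_l(v)e_{y_l},\qquad A=E\hat A,\qquad D(v)=E\sum_{l<L}\delta_l(v)^2.$$

Functions on $S$ are restricted to $F$ in vector expressions, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^F$. We call $F$ **$K$-good** if $|F|\le K$ and $p(y)\ge1/K$ for all $y\in F$. On such a set, $1/K\le q\le\nu\le h\le K$.

**Proposition 1** *(gain on a core)* Let $x\in F$, $u=u^f$ and $\xi=\hat b-\hat Au$.

(i) $A$ is invertible, $E\hat b=Au$, and $w_x^\top Av=v(x)$ for every $v$.

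(ii) Suppose that $\sum_sG(x,s)\sigma_f^2(s)<\infty$, and let $\psi_x=\sum_{k<\tau}w_x(s_k)\varepsilon^f_k$. Then $w_x^\top\xi$ and $\psi_x$ are centered, with second moments at most $q(x)^{-1}\sum_sG(x,s)\sigma_f^2(s)$, and

$$E(w_x^\top\xi-\psi_x)^2\le\frac2{q(x)}\sum_{s\notin F}G(x,s)\sigma_f^2(s).$$

(iii) If $F$ is $K$-good, then $\|w_x\|^2\le Kt(x)/q(x)$ and, for every $v$,

$$D(v)\le2v^\top Av,\qquad E\|\hat Av\|^2\le4KD(v),\qquad \|v\|^2\le K^3D(v).$$

**Proof:** (i) Let $Q(y,y')=E_y[\beta_01_{y_1=y'}]$. The strong Markov property gives $A=\mathrm{diag}(\nu)(I-Q)$, $E\hat b(y)=\nu(y)E_yR_0$ and $u(y)=E_yR_0+Qu(y)$. It also gives $\sum_lQ^l=G$ on $F\times F$, so this restriction of $G$ is $(I-Q)^{-1}$. The claims follow.

(ii) Let $k^-$ be the last time up to and including $k$ at which the chain is in $F$. Telescoping between visits to $F$ gives

$$\xi=\sum_{k<\tau}\gamma^{k-k^-}\varepsilon_k^f\,e_{s_{k^-}}.\tag{4}$$

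Thus $w_x^\top\xi=\sum_{k<\tau}z_k\varepsilon^f_k$, where $z_k=\gamma^{k-k^-}w_x(s_{k^-})$ is known at time $k$. Both $z_k$ and $w_x(s_k)$ lie in $[0,1/q(x)]$, and they are equal when $s_k\in F$. The argument of (i), applied to the reward $1_{s_k=s}$, gives

$$E\sum_{k<\tau}z_k1_{s_k=s}=G(x,s)=E\sum_{k<\tau}w_x(s_k)1_{s_k=s}.$$

All three bounds now follow from orthogonality of martingale differences. For the last one, use $(z_k-w_x(s_k))^2\le1_{s_k\notin F}(z_k+w_x(s_k))/q(x)$.

(iii) On $F$ we have $w_x(y)^2\le KG(x,y)/q(x)$, and $\sum_yG(x,y)\le t(x)$. This bounds $\|w_x\|^2$.

Next,

$$2v(y_l)\delta_l(v)=\delta_l(v)^2+v(y_l)^2-\beta_l^2v(y_{l+1})^2.$$

Summing over $l$, with $\beta_l\le1$ and $\beta_{L-1}=0$, gives $2v^\top Av\ge D(v)$. This is a version of the familiar Dirichlet form identity for TD [12].

Let $c(y)=E_y\delta_0(v)^2$, so that $D(v)=\sum_y\nu(y)c(y)$. An $(n+1)$-th visit to $y$ occurs with probability $q(y)(1-1/h(y))^n$. By Minkowski's inequality,

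$$\big(E(\hat Av)(y)^2\big)^{1/2}\le\sqrt{q(y)c(y)}\sum_{n\ge0}(1-1/h(y))^{n/2}\le2h(y)\sqrt{q(y)c(y)}.$$

Squaring and summing gives $E\|\hat Av\|^2\le4KD(v)$.

Finally, $v(y')=\sum_{y\in F}G(y',y)E_y\delta_0(v)$ for $y'\in F$. By Cauchy–Schwarz and (2),

$$v(y')^2\le D(v)\sum_{y\in F}\frac{h(y)^2}{\nu(y)}=D(v)\sum_{y\in F}\frac1{p(y)}\le K^2D(v).$$

Summing over $y'$ completes the proof. □

The single probability $p(y)$ therefore excludes both rare states and states that trap the chain. It allows us to bound the terms of the Polyak–Juditsky decomposition [14] without any mixing constant.

**Proposition 2** *(averaging on a core)* Let $F$ be $K$-good, $x\in F$ and $0<\alpha\le1/(16K)$. Let $(\hat A_j,b_j)$ be i.i.d., with $\hat A_j$ distributed as $\hat A$ and $b_j$ integrable. Put $u=A^{-1}Eb_1$ and $\xi_j=b_j-\hat A_ju$, and suppose that $\zeta^2=E\|\xi_1\|^2<\infty$. Define

$$X_1=0,\qquad X_{j+1}=X_j+\alpha(b_j-\hat A_jX_j).\tag{5}$$

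Then $\sum_{j\le N}(X_j(x)-u(x))=\Psi-Z-Y$, where $\Psi=\sum_{j\le N}w_x^\top\xi_j$, $EZ=0$, and

$$EZ^2\le8K\|w_x\|^2\Big(\frac{\|u\|^2}\alpha+2\alpha N\zeta^2\Big),\qquad EY^2\le\frac{4\|w_x\|^2}{\alpha^2}\big(\|u\|^2+2\alpha K^3\zeta^2\big).$$

**Proof:** With $\Delta_j=X_j-u$, the recursion reads

$$A\Delta_j=\xi_j-(\hat A_j-A)\Delta_j-(X_{j+1}-X_j)/\alpha.$$

Multiplying by $w_x^\top$ and summing gives the decomposition, with

$$Z=\sum_{j\le N}w_x^\top(\hat A_j-A)\Delta_j,\qquad Y=w_x^\top X_{N+1}/\alpha.$$

By Proposition 1(iii),

$$E\|\Delta_{j+1}\|^2\le E\|\Delta_j\|^2-(\alpha-8K\alpha^2)ED(\Delta_j)+2\alpha^2\zeta^2,$$

and $\alpha-8K\alpha^2\ge\alpha/2$. Summation yields $\sum_{j\le N}ED(\Delta_j)\le2\|u\|^2/\alpha+4\alpha N\zeta^2$. The terms of $Z$ are martingale differences with second moments at most $4K\|w_x\|^2ED(\Delta_j)$, which proves the first bound.

Since $D(v)\ge K^{-3}\|v\|^2$, induction also gives $E\|\Delta_j\|^2\le\|u\|^2+4\alpha K^3\zeta^2$. The second bound follows from $\|X_{N+1}\|^2\le2\|u\|^2+2\|\Delta_{N+1}\|^2$. □

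### 3.2 Growing the core

Fix any $\alpha_1>0$ and $K_1\ge1$. RATD groups the excursions into consecutive stages $i=1,2,\dots$ of $N_i$ excursions each, with

$$N_i=i^3,\qquad \alpha_i=\alpha_1i^{-1/2},\qquad K_i=K_1i^{1/10}.$$

Put $m_I=\sum_{i\le I}N_i$, so that $I^4/4\le m_I\le I^4$. The *rank* of a state is its position in the order of first visits, with $o$ of rank 1.

1. **Core.** Set $F_1=\{o\}$. For $i\ge2$, $F_i$ consists of $o$ and the states of rank at most $K_i$ that were visited exactly once in more than $2N_{i-1}/K_i$ excursions of stage $i-1$.

2. **Update.** In stage $i$, run (5) from zero on $F_i$, with stepsize $\alpha_i$ and one step per excursion. The pair $(\hat A_j,b_j)$ is the pair $(\hat A,\hat b)$ of that excursion. Do this for $f=r$ and for $f=1$.

3. **Average.** Among the first $I$ stages, consider those whose core contains $x$. Let $m_I(x)$ be their total number of excursions, and $U_I^f(x)$ the sum of the iterates $X_j(x)$ used in these excursions. If $m_I(x)\ge m_I/2$, set $u_I^f(x)=U^f_I(x)/m_I(x)$. Otherwise let $u_I^f(x)$ be the first-visit Monte Carlo estimate of $u^f(x)$ from the first $m_I$ excursions, or 0 if they do not visit $x$.

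4. **Output.** Until stage $I+1$ ends, report
$$t_I=u_I^1,\qquad g_I=\frac{u_I^r(o)}{t_I(o)},\qquad W_I=u_I^r-g_It_I,\qquad V_I=W_I+\frac{g_I}{1-\gamma}.$$
Here $g_I=0$ if $t_I(o)=0$, and $V_I$ is defined only for $\gamma<1$.

As in ATD, the output is a table plus a scalar common to all states. No knowledge of $S$, $P$ or $\mu$ is used. We call stage $i$ *regular* if $F_i$ is $K_i$-good and $\alpha_i\le1/(16K_i)$.

**Proposition 3** *(cores)* With probability 1, all but finitely many stages are regular, and each state belongs to all but finitely many cores.

**Proof:** We have $|F_i|\le K_i$ and $\alpha_iK_i\to0$. Consider the state $s$ of a given rank, if there is one, and condition on the trajectory up to the end of the excursion that discovers it. Later excursions are i.i.d. Hence the count of $s$ in stage $i-1$ is stochastically at most $1+\mathrm{Bin}(N_{i-1},p(s))$.

By Hoeffding's inequality and a union bound over ranks, for large $i$ the probability that $F_i$ contains a state with $p(s)<1/K_i$ is at most

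$$K_i\exp\big(-2(N_{i-1}/K_i-1)^2/N_{i-1}\big).$$

This is summable. For a fixed state $s$, the count is $\mathrm{Bin}(N_{i-1},p(s))$ with $p(s)>0$, so its probability of failing the threshold is summable too. Its rank is finite by recurrence. The Borel–Cantelli lemma gives both claims. □

## 4 RATD: ATTAINING THE OPTIMAL GAIN

The ODE argument used in [6] to identify $\Gamma^*$ is finite-dimensional. We first check that the same gain describes the best possible accuracy on a countable space, and then show that RATD reaches it.

### 4.1 Optimal gain on a countable space

A *target* $J$ is one of the numbers $g$, $W(x)$ or, if $\gamma<1$, $V^\pi(x)$. Its *kernel* $H$ is, respectively,

$$H_g=\frac{G(o,\cdot)}{t(o)},\qquad H_{W(x)}=G(x,\cdot)-t(x)H_g,\qquad H_{V(x)}=H_{W(x)}+\frac{H_g}{1-\gamma}.$$

Applying (3) to the reward $1_{s_k=s}$ shows that $H_{V(x)}(s)=\sum_k\gamma^kP^k(x,s)$. On a positive recurrent chain, therefore, $H_{V(x)}(s)/\mu(s)=\Gamma^*(x,s)$.

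Let **(A′)** denote (A) together with $\sum_s\mu(s)\sigma^2(s)<\infty$. For $\gamma<1$ it holds whenever the stationary reward has a second moment. Under (A′) or (B), (2) shows that

$$v(J)=\sum_s\frac{H(s)^2\sigma^2(s)}{\nu(s)}<\infty.$$

This is the variance of $\psi_J=\sum_{k<\tau}H(s_k)\varepsilon_k/\nu(s_k)$.

A *direction* is a bounded function $a(s,s')$ that vanishes outside finitely many rows and satisfies $\sum_{s'}P(s,s')a(s,s')=0$. For small $\theta$ it defines the chain $P_{\theta a}(s,s')=P(s,s')(1+\theta a(s,s'))$. The next bound is a standard information calculation; see [11] for a finite version.

**Proposition 4** *(optimal variance)* Under (A′) or (B), any estimators $\tilde J_m$ based on $m$ excursions satisfy

$$\sup_{\mathcal A}\ \liminf_{m\to\infty}\ \max_{a\in\mathcal A}\ m\,E_{P_{a/\sqrt m}}\big(\tilde J_m-J(P_{a/\sqrt m})\big)^2\ \ge\ v(J),$$

where $\mathcal A$ ranges over finite sets of directions. If $\gamma=1$ and (A) holds but (A′) fails, the left side is infinite for $J=g$.

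**Proof:** We use the local asymptotic minimax theorem [17, Theorem 25.21]. It gives the displayed bound, with right side $E\psi^2$, provided that:

- the submodels are differentiable in quadratic mean, with scores $S_a$ forming a linear space;
- $dJ/d\theta=E[\psi S_a]$ at $\theta=0$, for some $\psi$ in the $L^2$ closure of that space.

Choose a finite $F$ containing $o$, $x$ and the perturbed rows. The chain observed on $F$ remains finite and irreducible, so recurrence is preserved, and so is (A) when it holds. The likelihood ratio of an excursion is $\prod_{k<\tau}(1+\theta a(s_k,s_{k+1}))$. It has at most $L$ nontrivial factors, and $L$ has an exponential tail. The second derivative of its square root is at most $CL^2e^{C|\theta|L}$ in absolute value. This proves differentiability in quadratic mean, with $S_a=\sum_{k<\tau}a(s_k,s_{k+1})$.

The law of the segment from $y\in F$ to the next visit to $F$ is multiplied by $1+\theta a(s_0,s_1)$. Hold $f=r-g(P)$ fixed and differentiate the finite system $u(y)=E_yR_0+Qu(y)$. Since $E_y[R_0-\delta_0(u)\mid s_1]=\varepsilon_0$, we obtain

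$$\frac{du^f(x)}{d\theta}=\sum_yG(x,y)E_y[a\varepsilon_0].$$

The definitions of $g$ and $W$, with (3), then give $dJ/d\theta=\sum_yH(y)E_y[a\varepsilon_0]$. Under (A′) or (B) this equals $E[\psi_JS_a]$.

Let $\bar\varepsilon$ be $\varepsilon_0$ clipped to $[-c,c]$. The scores of the directions $1_F(s)H(s)\nu(s)^{-1}(\bar\varepsilon-E_s\bar\varepsilon)$ tend to $\psi_J$ in $L^2$ as $F\uparrow S$ and $c\to\infty$. This proves the first claim.

For $\gamma=1$ we have $H_g=\nu/E\tau$. Take $a=1_F(s)(\bar\varepsilon-E_s\bar\varepsilon)$ and $B=\sum_{s\in F}\nu(s)E_s\bar\varepsilon^2$. Then $ES_a^2\le B$ and $dg/d\theta\ge B/E\tau$. The multiples of $a$ alone give the lower bound $B/(E\tau)^2$. This is unbounded in $(F,c)$ when (A′) fails. □

Recurrence is necessary even for convergence. On a transient chain, replacing one row by another with the same support gives an equivalent law for the whole trajectory, because that row is used finitely often. If the replacement changes the value function, no algorithm converges to the right value under both laws.

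### 4.2 Convergence and efficiency of RATD

We can now state the main result. Write $J_I$ for the RATD estimate of a target $J$.

**Theorem** *(RATD)* Let $P$ be irreducible and recurrent on a finite or countable set.

(i) RATD can be implemented with a bounded number of arithmetic operations and table accesses per transition and per query. It stores a bounded number of scalars per visited state.

(ii) Under (A) or (B), with probability 1, $J_I\to J$ for every target.

(iii) Under (A′) or (B), every target satisfies

$$J_I-J=\frac1{m_I}\sum_{k<T_{m_I}}\frac{H(s_k)}{\nu(s_k)}\varepsilon_k+o_P(m_I^{-1/2}).\tag{6}$$

Hence $\sqrt{m_I}(J_I-J)$ converges in law to $\mathcal N(0,v(J))$. If the chain is positive recurrent and $I(n)$ is the number of stages completed after $n$ transitions, then

$$J_{I(n)}-J=\frac1n\sum_{k<n}\frac{H(s_k)}{\mu(s_k)}\varepsilon_k+o_P(n^{-1/2}).\tag{7}$$

For $J=V^\pi(x)$, the coefficient of $\varepsilon_k$ in this sum is exactly $\Gamma^*(x,s_k)$.

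(iv) Under (B), let $\omega>0$ satisfy $\sum_x\omega(x)/q(x)<\infty$. Then (6) holds for the whole function $V_I-V^\pi$ in the norm $\|v\|_\omega^2=\sum_x\omega(x)v(x)^2$. Consequently $\sqrt{m_I}(V_I-V^\pi)$ has a Gaussian limit in $\ell^2(\omega)$.

**Proof:** **(i)** The algorithm keeps the last core state, together with the reward and discount accumulated since that visit. On reaching the next core state it adds $R_l-\delta_l(X_j)$ to a pending increment stored at $y_l$.

Each visited state stores its rank, the last excursion and stage in which it occurred, its counters, its value, its pending increment and its running sums. It also stores a copy of these sums as of the last completed stage. When the state is first reached in a later excursion, its pending increment is applied. Its value has been constant since its previous excursion, up to the end of that stage, so the missing terms of $U^f$ are added by one multiplication.

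If the stage has changed, the sums are saved, the value is reset and membership of the core is tested. Skipped stages also cost a bounded amount of work, because a state that was not visited in one stage is outside the next core. A query performs the same calculation without changing the record.

For the Monte Carlo estimates we use cumulative sums, in the manner of [18]. Each excursion has a cell containing $C_k=\sum_{k'<k}\gamma^{k'}f_{k'}$, with time counted from its start. A state first visited at time $k$ stores $C_k$, $\gamma^k$ and a pointer to the cell. Its return $(C_\tau-C_k)/\gamma^k$ is recovered at its first access after the excursion ends. A reference counter frees the cells that are no longer needed. This proves (i).

**Bounds used in (ii)–(iv).** Fix $x$ and $f$, and write $u=u^f$. Call stage $i$ *active* if it is regular and $x\in F_i$. This event and $F_i$ are determined before the stage starts, so Proposition 2 applies conditionally. Denote its terms by $\Psi_i,Z_i,Y_i$, and set them to zero in inactive stages. Both $(\Psi_i)$ and $(Z_i)$ are martingale differences, and

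$$U_I^f(x)-m_I(x)u(x)=\sum_{i\le I}(\Psi_i-Z_i-Y_i)+O_I(x),\tag{8}$$

where $O_I$ comes from the irregular stages. By Proposition 3, almost surely $O_I$ is eventually a fixed function of finite support, and $m_I-m_I(x)$ is eventually constant. In particular $u^f_I(x)=U^f_I(x)/m_I(x)$ for large $I$.

Suppose that (B) holds, or that (A′) holds and $f=r-g$. Let $C$ denote constants independent of $i$ and $x$. In a regular stage,

$$\|u\|^2\le CK_i^3,\qquad \zeta^2\le CK_i^2.$$

Indeed, $u$ is bounded under (B), and $|u(y)|\le C/q(y)$ under (A) by (2). Moreover, (4) gives $\zeta^2=E\sum_{k<\tau}\gamma^{2(k-k^-)}\sigma_f^2(s_k)$. This is at most $\sum_s\nu(s)\sigma^2(s)$ under (A′), and at most $C\,EL\le CK_i^2$ under (B).

Propositions 1 and 2 now give

$$E\Psi_i^2\le\frac{i^3}{q(x)}\sum_sG(x,s)\sigma_f^2(s),\qquad EZ_i^2\le C\frac{t(x)}{q(x)}i^{2.9},\qquad EY_i^2\le C\frac{t(x)}{q(x)}i^{1.4}.\tag{9}$$

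**(ii)** It suffices to prove $u^f_I(x)\to u(x)$ for $f=r$ and $f=1$. By martingale convergence and Kronecker's lemma, the sum in (8) is almost surely $o(I^4)$ as soon as

$$\sum_ii^{-8}(E\Psi_i^2+EZ_i^2)<\infty,\qquad \sum_ii^{-4}E|Y_i|<\infty.\tag{10}$$

Under (B) this follows from (9).

Under (A), let $\Phi_j$ be the sum of $|f_k|$ over excursion $j$. These are i.i.d. copies of an integrable variable $\Phi$. In stage $i$, replace $\hat b$ by $b'=\hat b\,1_{\Phi\le i^4}$. The excursions of this stage have indices $j\le i^4$, and $\sum_j\Pr(\Phi_j>j)<\infty$. Since every stage restarts from zero, the replacement almost surely affects only finitely many stages.

Condition on the core of an active stage and put $u'=A^{-1}Eb'$. Since $u'(y)=w_y^\top Eb'$ and $\|\hat b\|_1\le\Phi$,

$$\|u'\|_\infty\le K_iE\Phi,\qquad |u'(x)-u(x)|\le q(x)^{-1}E[\Phi1_{\Phi>i^4}]\to0.$$

Also $D(u')\le2u'^\top Eb'\le CK_i$. Hence $E\|\hat Au'\|^2\le CK_i^2$ and $\zeta^2\le Ci^4$. For the truncated recursion, Proposition 2 gives

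$$E\Psi_i^2\le C_xi^3\big(E[\Phi^21_{\Phi\le i^4}]+K_i^3\big),\qquad EZ_i^2\le C_xi^{6.7},\qquad EY_i^2\le C_xi^{4.9},$$

where $C_x$ may depend on $x$. As $\sum_ii^{-5}E[\Phi^21_{\Phi\le i^4}]\le CE\Phi$, condition (10) holds. The terms $N_i(u'(x)-u(x))$ add up to $o(I^4)$. This proves (ii).

**(iii)** The cores do not depend on the rewards, so $u_I^f$ is linear in $f$. For large $I$ this gives

$$g_I-g=\frac{u_I^{r-g}(o)}{t_I(o)},\qquad W_I-W=(u_I^{r-g}-W)-(g_I-g)t_I.\tag{11}$$

By (ii), $t_I(x)\to t(x)$. It is therefore enough to prove (6) and (7) for $u_I^{r-g}(x)-W(x)$, with kernel $G(x,\cdot)$.

Take $f=r-g$, and put

$$\mathcal M_n=\sum_{k<n}w_x(s_k)\varepsilon_k,\qquad \mathcal R_I=U_I^f(x)-m_I(x)W(x)-\mathcal M_{T_{m_I}}.$$

By (8), $\mathcal R_I$ is the sum of four contributions.

- The sum of $w_x^\top\xi-\psi_x$ over the excursions of active stages is a martingale in $I$. By Proposition 1(ii), its second moment is at most
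$$\frac2{q(x)}\sum_{i\le I}i^3\,E\sum_{s\notin F_i}G(x,s)\sigma^2(s).$$
This is $o(I^4)$, by Proposition 3 and dominated convergence.
- The martingale $-\sum_{i\le I}Z_i$ has second moment $O(I^{3.9})$.
- The sum $-\sum_{i\le I}Y_i$ is dominated by $\sum_{i\le I}|Y_i|$, whose mean is $O(I^{1.7})$.
- The inactive stages contribute an almost surely bounded sequence.

Doob's inequality yields

$$\max_{I'\le I}|\mathcal R_{I'}|=o_P(I^2).\tag{12}$$

Now $\mathcal M_{T_m}$ is a sum of $m$ independent centered copies of $\psi_x$, and $m_I(x)/m_I\to1$. This proves (6) and the normal limit.

In the positive recurrent case (B) implies (A′), so we may assume (A′). The law of large numbers and $m_{I+1}/m_I\to1$ give $m_{I(n)}/n\to1/E\tau$ and $T_{m_{I(n)}}/n\to1$ almost surely. Since $I(n)\le(4n)^{1/4}$, (12) gives $\mathcal R_{I(n)}=o_P(\sqrt n)$.

Invariance of $\nu$ implies $P^k(o,s)\le\nu(s)$. The increments of $\mathcal M$ therefore have uniformly bounded second moments. For each $\eta\in(0,1)$, Doob's inequality gives

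$$E\max_{(1-\eta)n\le k\le n}(\mathcal M_n-\mathcal M_k)^2\le C_x\eta n.$$

Letting $\eta\to0$ shows that $\mathcal M_n-\mathcal M_{T_{m_{I(n)}}}=o_P(\sqrt n)$. Since $\mathcal M_n=O_P(\sqrt n)$ and $\mu=\nu/E\tau$, we obtain (7).

**(iv)** Let $f$ be $r-g$ or $1$, and let $\mathcal E_I(x)$ be the error of the Monte Carlo estimate. The number $N$ of excursions that visit $x$ is $\mathrm{Bin}(m_I,q(x))$. Given $N$, their first-visit returns are i.i.d., uniformly bounded, and of mean $u(x)$. Thus

$$E\,\mathcal E_I(x)^2\le C\,E\frac1{N+1}\le\frac C{m_Iq(x)}.$$

Whichever estimate is selected in step 3, (8) gives

$$m_I(u_I^f(x)-u(x))^2\le m_I\mathcal E_I(x)^2+\frac8{m_I}\Big(\sum_{i\le I}(\Psi_i-Z_i-Y_i)\Big)^2+\frac8{m_I}O_I(x)^2.$$

Under (B), $t$ and $\sigma_f$ are bounded. By (9), using Minkowski's inequality for the $Y_i$, the first two terms on the right have mean at most $C/q(x)$, uniformly in $I$ and $x$. The $\omega$-weighted sum of the third tends to zero almost surely.

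For $f=1$ this shows that $\|t_I-t\|_\omega\to0$ in probability.

For $f=r-g$, we also have $E\psi_x^2\le C/q(x)$. Consider $\sqrt{m_I}$ times the remainder in the expansion of $u^f_I-W$. Outside a finite set $B$, its squared norm is bounded by a variable of mean at most $C\sum_{x\notin B}\omega(x)/q(x)$, plus a term that tends to zero almost surely. On $B$ it tends to zero in probability by (iii). Letting $B\uparrow S$ proves the expansion in $\ell^2(\omega)$.

Bounded functions belong to $\ell^2(\omega)$, so (11) and (3) transfer the expansion to $V_I$. Its leading term is an average of i.i.d. centered square-integrable elements of a separable Hilbert space, and the central limit theorem applies. □

Parts (i) and (ii) correspond to the two parts of [6, Proposition 3]. Under (A) with $\gamma<1$, the limiting pair considered there is recovered by also keeping the sample mean $\rho_n$ of the rewards and forming $V_{I(n)}-\frac{\gamma}{1-\gamma}\rho_n$.

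Parts (iii) and (iv) replace the approximation of $\Gamma^*$ by an exact first-order identity. On a finite space one may take $\omega=1$, the norm used in [6]. On any positive recurrent chain one may take $\omega=q^2$, since $\sum_xq(x)\le E\tau$. The condition on $\omega$ cannot be weakened in general. Indeed $v(V^\pi(x))\ge\sigma^2(x)/\nu(x)$, so when $\sigma^2/h$ is bounded away from zero, the condition is necessary for $\sum_x\omega(x)v(V^\pi(x))$ to be finite.

## 5 COMPARISON WITH CLASSICAL ALGORITHMS

Averaged TD(0) and least-squares TD (LSTD) are efficient on finite chains, so one might expect either to serve in place of RATD. Here LSTD is the discounted value function of the empirical transition matrix. The following example uses its bias on chains with cycles, a phenomenon studied for finite chains in [7]. On an infinite space this bias can dominate the statistical error at all large sample sizes.

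**Proposition 5** *(failure of classical algorithms)* Let $0<\gamma<1$. Let $b_m$ decrease strictly to 0, with $b_1=1$ and $\sqrt m\,b_m\to\infty$. There are a uniformly ergodic chain and a constant $c>0$ with the following properties.

(i) For $r_k=1_{s_k=o}$, ATD (1) started from zero satisfies $\Pr(\rho_n\to\rho^\pi)=0$.

(ii) For the same reward, the LSTD estimate of $V^\pi(o)$ from $m$ excursions has error at least $cb_m$ with probability tending to 1.

(iii) For $r\equiv1$, run TD(0) from zero, with stepsizes in $[0,1]$ given by any fixed function of the visit count. Any deterministic convex combination of its values at $o$ after excursions $1,\dots,m$ has bias at least $cb_m$ in absolute value.

**Proof:** For each $m$, split the mass $b_m-b_{m+1}$ into finitely many atoms of mass at most $m^{-3}$. Call the atoms leaves, and let $\kappa_y$ be the mass of leaf $y$. The leaves with $\kappa_y\le m^{-3}$ have total mass at least $b_m$. Set

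$$P(o,y)=\kappa_y,\qquad P(y,y)=P(y,o)=\tfrac12.$$

Then $P^2(s,o)\ge1/4$ for every $s$, so the chain is uniformly ergodic. We have $\mu(o)=1/3$, $\mu(y)=2\kappa_y/3$ and

$$\sum_y\kappa_y(1-\kappa_y)^{m-1}\ge b_m/2.\tag{13}$$

(i) With probability at least $b_j/4$, excursion $j$ chooses a leaf with $\kappa_y\le j^{-3}$ and loops there at least twice. These events are independent, so infinitely many occur. The probability that excursion $j$ chooses a previously visited leaf with $\kappa_y\le j^{-3}$ is at most $j^{-2}$. Hence the leaf is new in all but finitely many of these events.

Let $n$ be the arrival time at such a new leaf. Since $n/j\to3$, eventually $n\mu(y)\le1/n$. From (1),

$$d_n=-\gamma\rho_n,\qquad d_{n+1}=-\gamma\rho_{n+1}+\frac{\gamma(1-\gamma)\rho_n}{n\mu(y)}.$$

If $\rho_n\to\rho^\pi=1/3$, then $\rho_{n+2}-\rho_{n+1}=d_{n+1}/(n+1)$ stays bounded away from zero along these times. This is a contradiction.

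(ii) Put $\phi(z)=\gamma/(\gamma+(1-\gamma)z)$. Let $n_y$ be the number of excursions to $y$, and $\bar L_y$ their mean sojourn time at $y$. Solving the true and empirical Bellman equations gives

$$V^\pi(o)=\frac1{1-\gamma\phi(2)},\qquad \hat V(o)=\frac1{1-\gamma\hat\phi},\qquad \hat\phi=\sum_{y:\,n_y>0}\frac{n_y}m\phi(\bar L_y).$$

The function $\phi$ is strictly convex and Lipschitz on $[1,\infty)$. Condition on the chosen leaves, and let $N$ be the number of leaves with $n_y=1$. By Jensen's inequality, $\hat\phi$ has conditional mean at least $\phi(2)+c'N/m$, for some $c'>0$ depending only on $\gamma$. Its conditional variance is $O(1/m)$.

By (13), $EN\ge mb_m/2$. Changing one chosen leaf changes $N$ by at most 2, so the Efron–Stein inequality gives $\mathrm{Var}\,N\le2m$. By Chebyshev's inequality, $\hat\phi-\phi(2)\ge c'b_m/4$ with probability tending to 1. On this event, $\hat V(o)-V^\pi(o)\ge\gamma c'b_m/4$.

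(iii) All iterates and all TD targets are at most $V^\pi=1/(1-\gamma)$. The estimate is a deterministic convex combination of 0 and the first $m$ TD targets at $o$. Each such target equals 1 when its leaf is new, which has probability at least $b_m/2$ by (13). The expected deficit is therefore at least $\gamma b_m/(2(1-\gamma))$. □

The sequence $b_m$ may decrease as slowly as one wishes. On the same chain and with the same rewards, RATD has error $O_P(m^{-1/2})$ and the optimal asymptotic variance.

## 6 CONCLUSION

We have shown that a constant update cost is compatible with the optimal gain of TD(0) on countable state spaces. For bounded discounted rewards this holds on every irreducible recurrent chain. For the average criterion it holds on positive recurrent chains with integrable rewards, exactly when the information bound for the gain is finite. The key is to bootstrap only on a slowly growing set of states that excursions often visit exactly once.

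The efficiency result is asymptotic for each fixed chain, and we have not optimized the exponents of the schedule. Uniformity over chains should not be expected, in view of the finite-sample lower bound of [11]. How fast the core may grow, and whether the construction extends to Q-learning, remain to be determined.
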